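\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\LC}{{\bf (LC)}}
\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1} $-$ }
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Weibull tail-coefficient estimation for log-concave time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the tail of a stationary log-concave sequence can be estimated under conditions on its covariances alone, with no mixing assumption and no linear representation. For decreasing covariances $r_n$, the usual estimators of the Weibull tail-coefficient $\theta$, computed from $n^c$ order statistics, are consistent as soon as $r_nh_n^2\to0$, where $h_n$ is the failure rate at the quantile of order $1-1/n$. This is Berman's condition in the Gaussian case, and it cannot in general be relaxed to $r_nh_n^2=O(1)$. We also determine the minimax rates for $\theta$ and for extreme quantiles under covariances of order $(\log n)^{-\alpha}$. The rates of the independent case persist exactly when $\alpha\geq 2-2\theta$.
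\end{abstract}

\section{Introduction}
\label{intro}

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with non-degenerate marginal distribution function $F$. Write $H=-\log(1-F)$ and $Q=H^{\leftarrow}$, and let $X_{1,n}\leq\dots\leq X_{n,n}$ be the ordered values of $X_1,\dots,X_n$. The marginal has Weibull tail-coefficient $\theta>0$ if
\begin{description}
\item[(A.1)] $Q(t)=t^\theta\ell(t)$, with $\ell$ slowly varying at infinity.
\end{description}
For integers $1\leq k_n<n$, put $t_n=\log(n/k_n)$. Gardes and Girard~\cite{GG} study the estimators
\begin{equation}
\label{family}
\hat\theta_n=\frac1{T_nk_n}\sum_{i=1}^{k_n}\log\frac{X_{n-i+1,n}}{X_{n-k_n+1,n}},
\qquad
\hat x_{p_n}=X_{n-k_n+1,n}\,\tau_n^{\hat\theta_n}
\end{equation}
of $\theta$ and of the extreme quantile $x_{p_n}=Q(\log(1/p_n))$, $p_n<1/n$. Here $T_nt_n\to1$ and $\tau_n=\log(1/p_n)/t_n$. (We set an estimator to zero when it involves a non-positive order statistic.) For independent data, they prove asymptotic normality and rank three choices of $T_n$, one of which is due to Girard~\cite{Girard}.

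The applications they mention, hydrology in particular, involve dependent data, whose dependence is usually described by the covariances $r_j=\Cov(X_0,X_j)$. In general, covariances say nothing about extremes: multiplying any square integrable sequence by independent random signs makes it uncorrelated. Tail estimation for time series therefore rests mostly on mixing conditions~\cite{Hsing,Drees}. Two classes of models have theories of their own. For Gaussian sequences, extremes behave as under independence if $r_n\log n\to0$~\cite{Berman}, and this condition is sharp~\cite{MY}. For linear processes, see~\cite{Rootzen} for short memory, and~\cite{SOS} for power-law coefficients and thresholds growing slowly enough.

Our purpose is to show that covariances suffice under the following shape condition:
\begin{description}
\item[(LC)] For every $d$, the law of $(X_1,\dots,X_d)$ is log-concave, {\it i.e.} it has a log-concave density on the affine hull of its support.
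\end{description}
This class contains the Gaussian sequences, all linear processes with log-concave innovations, and nonlinear models with convex interactions. Order statistics of log-concave vectors with uncorrelated coordinates are bounded, up to multiplicative constants, in~\cite{Latala,LS}. That is not enough for~(\ref{family}), which measures relative differences of order $1/t_n$ between order statistics. The use of a Poincar\'e inequality to control an empirical distribution goes back at least to Bobkov and G\"otze~\cite{BG}. We rely on the Poincar\'e inequality of Klartag~\cite{Klartag}. A direct application loses a factor $\log n$, which matters in a problem where all rates are powers of $\log n$. The main step of this paper removes that loss.

Section~\ref{asym} gives a non-asymptotic inequality for tail sums and its consequences for~(\ref{family}). In Section~\ref{comp}, we compare with the independent case, show that our condition is sharp and determine the minimax rates. Examples are given in Section~\ref{examples} and proofs in Section~\ref{proofs}.

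\section{Asymptotic behavior}
\label{asym}

Under \LC, $H$ is convex, and $Q$ is concave and continuously differentiable on $(0,\infty)$. The failure rate at the point $Q(t)$ is the non-decreasing function $h(t)=1/Q'(t)$. For $1\leq t\leq\log(n/2)$, let $k=ne^{-t}$ be the expected number of observations above $Q(t)$. We consider the tail sums
$$
\Psi_n(t)=\frac1k\sum_{i=1}^n\psi\bigl(h(t)(X_i-Q(t))\bigr),
$$
where $\psi$ is any $1$-Lipschitz function vanishing on $(-\infty,-1]$.

Let $\kappa_d$ be the smallest constant such that
\begin{equation}
\label{poinc}
\Var g(V)\leq\kappa_d\,\E\langle\Sigma\nabla g(V),\nabla g(V)\rangle
\end{equation}
for every log-concave vector $V\in\R^d$ with covariance matrix $\Sigma$ and every Lipschitz function $g$ of class $C^1$. Klartag~\cite{Klartag} proved that $\kappa_d\leq C\log d$ for $d\geq2$. (His statement concerns $\Sigma=I$; the general case follows by an affine map.) The conjecture of Kannan, Lov\'asz and Simonovits~\cite{KLS}, that $\kappa_d$ is bounded, is not used here. We first record what~(\ref{poinc}) gives directly.

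\begin{prop}
\label{direct}
Under \LC, $\E|\Psi_n(t)-\E\Psi_n(t)|\leq C\Delta'_n(t)^{1/2}$, where $C$ is universal and
$$
\Delta_n'(t)=\kappa_nh^2(t)\,\nu(k),\qquad \nu(k)=\min_{m\geq1}\Bigl(\frac{mr_0}k+\sup_{j\geq m}|r_j|\Bigr).
$$
\end{prop}

To go further, we measure dependence by the oscillations of the covariance over dyadic intervals:
$$
\omega_j=\max\bigl\{|r_l-r_{l'}|:\lfloor2^{j-1}\rfloor\leq l,l'\leq2^j\bigr\},\qquad
W(m)=\sum_{j:\,2^j>m}\omega_j+\limsup_{l\to\infty}|r_l|,
$$
for integers $j\geq0$ and real $m\geq1$. One always has $|r_l|\leq W(m)$ for $l\geq m$. If $(r_l)$ is non-negative and non-increasing, then $W(m)\leq r_{\lceil m/2\rceil}$. If $r_l=O(l^{-D})$ with $D>0$, then $W(m)=O(m^{-D})$.

\begin{Theo}
\label{main}
Under \LC, $\E|\Psi_n(t)-\E\Psi_n(t)|\leq C\Delta''_n(t)^{1/2}$, where $C$ is universal and
$$
\Delta_n''(t)=\frac{\log n}{\log k}\,h^2(t)\left(W(k^{1/4})+r_0k^{-1/8}\right).
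$$
\end{Theo}

When $k$ is a power of $n$, no logarithmic factor remains. Let $\Delta_n(t)=\min(\Delta'_n(t),\Delta_n''(t))$, which is non-decreasing in $t$. The intermediate order statistics can be located as follows.

\begin{Coro}
\label{order}
Under \LC, if $15\leq k_n\leq n/8$ and $0<\eta\leq1$, then
$$
\PP\bigl(|H(X_{n-k_n+1,n})-t_n|>2\eta\bigr)\leq C\eta^{-2}\Delta_n(t_n+2)^{1/2},
$$
where $C$ is universal.
\end{Coro}

So far, \Au\ has not been needed. When it holds, concavity gives $\theta\leq1$, and the monotone density theorem (\cite{BGT}, Theorem~1.7.2) shows that
$$
b(t)=\frac{tQ'(t)}{Q(t)}-\theta\to0,\qquad h(t)\sim\frac{t^{1-\theta}}{\theta\ell(t)}.
$$
This $b$ is the bias function of~\cite{GG}. Define
$$
\mu_0(t)=\int_0^\infty\frac{e^{-x}}{t+x}\,dx,\qquad
\bar b(t)=\frac1{\mu_0(t)}\int_0^\infty b(t+x)\frac{e^{-x}}{t+x}\,dx,\qquad
a_n=\frac{\mu_0(t_n)}{T_n}-1 .
$$

\begin{Theo}
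\label{expansion}
Assume \LC\ and \Au. If $k_n\to\infty$, $k_n/n\to0$, $T_nt_n\to1$ and $\Delta_n(t_n+2)\to0$, then
$$
\hat\theta_n=(1+a_n)\bigl(\theta+\bar b(t_n)\bigr)+O_P\bigl(\Delta_n(t_n+2)^{1/4}\bigr).
$$
In particular $\hat\theta_n\toP\theta$, and $\hat x_{p_n}/x_{p_n}\toP1$ whenever $(\tau_n)$ is bounded.
\end{Theo}

\begin{Coro}
\label{berman}
Assume \LC, \Au\ and
\begin{equation}
\label{B}
W(n)\,h^2(\log n)\to0 .
\end{equation}
Then $X_{n,n}/Q(\log n)\toP1$, and the conclusions of Theorem~\ref{expansion} hold whenever $k_n/n\to0$, $\liminf\log k_n/\log n>0$ and $T_nt_n\to1$.
\end{Coro}

For decreasing covariances and $Q(t)\sim ct^\theta$, condition~(\ref{B}) reads $r_n(\log n)^{2-2\theta}\to0$. It is Berman's condition when $\theta=1/2$, and it asks for no rate at all when $\theta=1$. Since~(\ref{family}) is equivariant under $x\mapsto\max(x,0)^s$, the conclusions extend to powers of log-concave sequences, for which every $\theta>0$ occurs. We do not obtain a central limit theorem, and the exponent $1/4$ is not claimed to be optimal.

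\section{Comparison with the independent case}
\label{comp}

\subsection{Polynomially decaying covariances}

The estimators $\hat\theta_n^{(1)},\hat\theta_n^{(2)},\hat\theta_n^{(3)}$ of~\cite{GG} correspond to
$$
T_n^{(1)}=\mu_0(t_n),\qquad T_n^{(2)}=\frac1{k_n}\sum_{i=1}^{k_n}\log\Bigl(1+\frac{\log(k_n/i)}{t_n}\Bigr),\qquad T_n^{(3)}=\frac1{t_n}.
$$
We use the second-order condition in the form
\begin{description}
\item[(A.2)] $|b|$ is regularly varying with a finite index $\rho\leq0$.
\end{description}

\begin{Coro}
\label{three}
Assume \LC, \Au, \Ad\ and $r_n=O(n^{-D})$ for some $D>0$. Let $k_n=\lfloor(\log n)^s\rfloor$ with $s$ large enough.
\begin{itemize}
\item[i)] For $i=1,2$, $(\hat\theta_n^{(i)}-\theta)/b(\log n)\toP1$.
\item[ii)] If $\beta=2\lim_{t\to\infty}tb(t)$ exists in $[-\infty,\infty]$, then $\PP(|\hat\theta^{(3)}_n-\theta|<|\hat\theta^{(1)}_n-\theta|)$ tends to $1$ if $\beta>\theta$, and to $0$ if $\beta<\theta$.
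\end{itemize}
\end{Coro}

Thus the rate $b(\log n)$ and the threshold $\beta=\theta$ found in~\cite{GG} (Proposition~2 and Theorem~3) survive any polynomial long memory, provided more order statistics are used.

\subsection{Sharpness of the covariance condition}

For Gaussian sequences, $r_n\to0$ already implies $X_{n,n}/Q(\log n)\toP1$~\cite{Pickands}. Log-concave sequences behave differently.

\begin{prop}
\label{sharp}
For every $\theta\in(1/2,1)$, there is a stationary sequence satisfying \LC\ and \Au, with covariances decreasing to zero and $W(n)h^2(\log n)=O(1)$, such that for some $c>0$:
\begin{itemize}
\item[i)] $\PP(X_{n,n}\leq(1-c)Q(\log n))\to1$;
\item[ii)] for some sequence $k_n\in[n^c,n^{1-c}]$, no estimator $\hat\theta_n$ of family~(\ref{family}) is consistent.
\end{itemize}
\end{prop}

In this example, part of the tail is carried by a component which has a small variance and is almost constant over the sample. The same mechanism limits the accuracy of every estimator.

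\subsection{Minimax rates}

Fix $\theta_0\in(0,1)$, $\rho\in(-1,0)$, $\alpha>0$ and $B>1$. Let $\mathcal P_n$ be the set of stationary sequences satisfying \LC\ and the two conditions below.
\begin{description}
\item[(C.1)] For some $\theta\in[\theta_0,1]$ and $c\in[1/B,B]$, $|H(x)-cx^{1/\theta}|\leq Bx^{(1+\rho)/\theta}$ for all $x\geq1$.
\item[(C.2)] $r_0\leq B$, and $W(m)\leq B(\log m)^{-\alpha}$ for $2\leq m\leq n$.
\end{description}
Condition {\bf (C.1)} is the analogue for Weibull tails of the class of Hall and Welsh~\cite{HW}. Put
$$
s_n=(\log n)^{\min\{1,\ \alpha/(2-2\theta_0)\}} .
$$

\begin{Theo}
\label{minimax}
Let $B$ be large enough, depending on $\theta_0$ and $\rho$. The minimax rate for $\theta$ over $\mathcal P_n$ is $s_n^\rho$, in the following sense.
\begin{itemize}
\item[i)] For every $\eta>0$, there are estimators $\tilde\theta_n$ and a constant $M$ such that
$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\PP(|\tilde\theta_n-\theta|>Ms_n^\rho)\leq\eta .
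$$
\item[ii)] There is $M'>0$ such that, for all estimators $\tilde\theta_n$ based on $X_1,\dots,X_n$,
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\PP(|\tilde\theta_n-\theta|>M's_n^\rho)\geq2/5 .
$$
\end{itemize}
If $\log(1/p_n)/s_n\to\infty$, both statements also hold for the estimation of $\log x_{p_n}$, with $s_n^\rho$ replaced by $s_n^\rho\log(\log(1/p_n)/s_n)$.
\end{Theo}

For $\alpha\geq2-2\theta_0$, the lower bound uses independent sequences only, so dependence costs nothing. Below this value, the sample describes the marginal tail reliably only down to probabilities $\exp(-\varepsilon s_n)$, which are much larger than $1/n$. The estimator in i) is the slope of the Weibull quantile plot between two levels of that order. Note that {\bf (C.2)} requires no decay beyond lag $n$, and that the least favorable sequences for $\alpha<2-2\theta_0$ contain a component constant in time. Proposition~\ref{sharp}, in contrast, concerns one fixed sequence with $r_n\to0$.

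\section{Examples}
\label{examples}

\paragraph{Gaussian sequences.} Here $\theta=1/2$ and $h^2(t)\sim2t/r_0$, so~(\ref{B}) becomes $W(n)\log n\to0$.

\paragraph{Gamma innovations.} Let $X_i=\sum_jc_j\varepsilon_{i-j}$, with $\sum c_j^2<\infty$, some $c_j>0$, and independent centered Gamma innovations of a common shape at least $1$. Then $H$ is convex and $H(x)=O(x)$, so $\theta=1$ and $h$ is bounded. Corollary~\ref{berman} applies to decreasing covariances, however slowly they tend to zero.

\paragraph{Bounded innovations.} Take uniform innovations on $[-1,1]$ and $c_j=j^{d-1}$, $j\geq1$, with $0<d<1/2$. Comparison with an integral gives $\log\E e^{\lambda X_0}\sim c\lambda^{1/(1-d)}$. By~(\ref{kasa}) below, \Au\ holds with $\theta=d$. Since $r_n=O(n^{2d-1})$, family~(\ref{family}) consistently estimates the memory parameter.

\paragraph{Convex interactions.} Consider densities proportional to $\exp(-\sum_iU(x_i,\dots,x_{i+m}))$ on long cycles, with $U$ convex. Their weak limits are stationary and satisfy \LC, as do linear filters and independent sums of such sequences. Theorem~\ref{main} and Corollary~\ref{order} apply to all of them.

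\section{Proofs}
\label{proofs}

The letters $c,C$ denote positive constants which may change from line to line. They are universal in Lemmas~\ref{gauge}, \ref{dyadic} and~\ref{slow} and in the proofs of Proposition~\ref{direct}, Theorem~\ref{main} and Corollary~\ref{order}.

Log-concavity is preserved by products, affine maps, weak limits and multiplication by a log-concave weight. Moreover, a centered log-concave real variable $V\neq0$ satisfies
\begin{equation}
\label{borell}
\E\exp(c|V|/\|V\|_2)\leq2 ,
\end{equation}
see~\cite{Borell}. We also use Kasahara's theorem (\cite{BGT}, Theorem~4.12.7): for $q>1$ and $a>0$,
\begin{equation}
\label{kasa}
\log\E e^{\lambda X_0}\sim a\lambda^q\ \ (\lambda\to\infty)\quad\Longrightarrow\quad Q(t)\sim\min_{\lambda>0}\frac{t+a\lambda^q}{\lambda},
\end{equation}
and the minimum is a multiple of $t^{1-1/q}$.

\subsection{Preliminary lemmas}

The four lemmas below are proved in the appendix. Let $\phi(x)=1/(1+e^{-2x})$. Then
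\begin{equation}
\label{phi}
0<\phi'\leq2\phi,\qquad e^{-2|y|}\phi(x)\leq\phi(x+y)\leq e^{2|y|}\phi(x).
\end{equation}
The first lemma shows that a common shift $Y$ of small variance can be taken out of~(\ref{poinc}) without paying the factor $\kappa_d$ on it.

\begin{Lem}
\label{gauge}
There is $\sigma_0>0$ with the following property. Let $(X_1,\dots,X_d)$ be log-concave, and let $Y$ be a centered affine function of this vector, with standard deviation $\sigma\leq\sigma_0$. Let $\psi\in C^1(\R)$ satisfy $|\psi'|\leq9\phi$. Put $G=\sum_i\phi(X_i)$, $\Psi=\sum_i\psi(X_i)$ and
$$
\mathcal E=\sum_{i,l=1}^d|\Cov(X_i-Y,X_l-Y)|\;\E[\phi(X_i)\phi(X_l)] .
$$
Then
\begin{itemize}
\item[i)] $\E G^2\leq C(\E G)^2+C\kappa_d\mathcal E$;
\item[ii)] $\E|\Psi-\E\Psi|\leq C\sigma\|G\|_2+C(\kappa_d\mathcal E)^{1/2}$.
\end{itemize}
\end{Lem}

The second lemma bounds $\mathcal E$ by contributions from dyadic scales.

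\begin{Lem}
\label{dyadic}
Let $(X_i)$ be stationary and square integrable, and let $p>0$ satisfy $\E\phi(X_0)\leq2p$. Put
$$
G_d=\sum_{i=1}^d\phi(X_i),\qquad A_j=\frac1p\sum_{|l|<2^j}\E[\phi(X_0)\phi(X_l)],\qquad R_j=\sum_{i=0}^j\omega_iA_i .
$$
For $d=2^j$:
\begin{itemize}
\item[i)] $dpA_j/4\leq\E G_d^2\leq dpA_j$, $A_{j+1}\leq8A_j$ and $R_j\leq16r_0d$;
\item[ii)] if $Y=d^{-1}\sum_{i=1}^d(X_i-\E X_i)$, then $\mathcal E\leq7dpR_j$.
\end{itemize}
\end{Lem}

The last two lemmas serve for the lower bounds. Lemma~\ref{slow} provides log-concave sequences which vary arbitrarily slowly in time and remain far from Gaussian.

\begin{Lem}
\label{slow}
For every integer $L\geq2$ and every $D\geq1$, there is a symmetric stationary sequence $(Z_i)$ satisfying \LC, with $\Cov(Z_0,Z_i)=900\,e^{-|i|/L}$, such that $\Lambda(\lambda)=\log\E e^{\lambda Z_0}$ satisfies $\Lambda''\leq CD$ on $\R$ and $\Lambda(6)\geq D$.
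\end{Lem}

\begin{Lem}
\label{twopoint}
Let $\PP(\xi>x)=\exp(-\theta_0x^{1/\theta_0})$, $x\geq0$, and let $B$ be large enough. For all large $S$, there are $\theta_1\in(\theta_0,1)$ with $\theta_1-\theta_0\asymp S^\rho$ and log-concave variables $\xi',Z_0,Z_1$, independent of $\xi$, with the following properties, where $c_i=\theta_iS^{1-\theta_0/\theta_i}$.
\begin{itemize}
\item[i)] The laws of $\xi$ and $\xi+Z_0$ satisfy {\bf (C.1)} with $(\theta_0,c_0)$. Those of $\xi'$ and $\xi+Z_1$ satisfy it with $(\theta_1,c_1)$.
\item[ii)] $d_{TV}(\xi,\xi')\leq e^{-\theta_0S}$, $d_{TV}(Z_0,Z_1)=1/10$ and $\Var Z_i\leq81S^{2\theta_0-2}$. The four variables in i) have variance at most $B$.
\end{itemize}
\end{Lem}

\subsection{Proofs of the main results}

In the first two proofs, we fix $t$, put $p=e^{-t}=k/n$ and replace $X_i$ by $h(t)(X_i-Q(t))$. The factor $h^2(t)$ is then absorbed in the covariances. The new failure rate equals $1$ at $0$, so the convexity of $H$ gives $\PP(X_0>x)\leq pe^{-x}$ for all real $x$. Since $\phi(x)\leq\min(1,e^{2x})$ and $|\psi(x)|\leq(x+1)_+$,
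\begin{equation}
\label{first}
\E\phi(X_0)\leq2p,\qquad\E|\psi(X_0)|\leq ep .
\end{equation}
In particular, both results are trivial unless $\Delta'_n(t)$, respectively $\Delta_n''(t)$, is below a small universal constant. The density of $X_0$ is at most $1$ on $(-\infty,0]$, a set of probability at least $1/2$. Hence $\PP(|X_0-\E X_0|>1/8)\geq1/4$ and $r_0\geq1/256$. Finally, approximating $\psi$ by $\varepsilon^{-1}\int_{x-\varepsilon}^x\psi$, we may assume $\psi\in C^1$. Then $|\psi'|\leq9\phi$, because $\phi(-1)>1/9$.

\medskip
\pf{Proposition~\ref{direct}}
Let $G=\sum_{i\leq n}\phi(X_i)$. Since $0\leq\phi\leq1$, we have $\sum_l|r_{i-l}|\phi(X_l)\leq\nu(k)(2k+G)$ for each $i$. From~(\ref{poinc}), (\ref{phi}) and~(\ref{first}),
$$
\Var G\leq4\Delta_n'(t)(4k^2+\E G^2),\qquad\Var(k\Psi_n(t))\leq81\Delta'_n(t)(4k^2+\E G^2).
$$
If $\Delta'_n(t)\leq1/8$, the first inequality gives $\E G^2\leq12k^2$, and the second gives the result.
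\CQFD

\pf{Theorem~\ref{main}}
Write $n=2^N$, $k=2^K$, $W=W(k^{1/4})$ and
$$
\Delta=\Delta_n''(t)=\frac NK\bigl(W+r_0k^{-1/8}\bigr),
$$
which we assume small. Then $k^{-1/8}\leq256\Delta$, so $k$ is large. Let $j_0=\lceil K/2\rceil$ and $j_1=\lfloor N-K/8\rfloor$.

{\it Step 1: a recursion over scales.} Let $j_0\leq j\leq j_1$, $d=2^j$, and take $Y$ as in Lemma~\ref{dyadic}~ii). Separating the lags below $k^{1/4}$ from the others,
\begin{equation}
\label{varY}
\Var Y\leq W+3r_0k^{1/4}/d\leq3\Delta .
\end{equation}
Lemma~\ref{gauge}~i) therefore applies. Together with Lemma~\ref{dyadic} and $\kappa_d\leq CN$, it gives
\begin{equation}
\label{recA}
A_j\leq C(2^jp+NR_j).
\end{equation}
Since $R_j\leq R_{j-1}+8\omega_jA_{j-1}$, we obtain, for $j_0<j\leq j_1$,
\begin{equation}
\label{recR}
R_j\leq(1+CN\omega_j)R_{j-1}+C\omega_j2^jp .
\end{equation}

{\it Step 2: choice of a scale.} We use the rising sun argument. Put $\delta=8\Delta/N$, and let $J$ minimize $\sum_{j_0<j\leq J}(\omega_j-\delta)$ over $j_0\leq J\leq j_1$. Comparing $J$ with $i-1$ shows that
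\begin{equation}
\label{sun}
\sum_{j=i}^J\omega_j\leq\delta(J-i+1),\qquad j_0<i\leq J .
\end{equation}
Comparing $J$ with $j_1$ shows that $j_1-J\leq W/\delta\leq K/8$. From now on $d=2^J$, so that
\begin{equation}
\label{dp}
k^{3/4}/2\leq dp\leq k^{7/8}.
\end{equation}
Iterating~(\ref{recR}) and using~(\ref{sun}),
$$
R_J\leq e^{CNW}R_{j_0}+Cp\,\delta\sum_{j_0<i\leq J}2^i(J-i+1)e^{CN\delta(J-i)} .
$$
Now $NW\leq K\Delta$ and $N\delta=8\Delta$. For $\Delta$ small enough, $e^{CNW}\leq k^{1/16}$ and $e^{CN\delta}\leq3/2$. Also $R_{j_0}\leq32r_0k^{1/2}$ by Lemma~\ref{dyadic}. Hence $R_J\leq Cr_0k^{9/16}+C\delta dp$. Since $Nr_0\leq\Delta Kk^{1/8}$, (\ref{dp}) yields
\begin{equation}
\label{RJ}
\frac{NR_J}{dp}\leq C\Delta\bigl(Kk^{-1/16}+1\bigr)\leq C\Delta .
\end{equation}

{\it Step 3: conclusion.} By~(\ref{recA}), (\ref{RJ}) and Lemma~\ref{dyadic}, we have $\|G_d\|_2\leq Cdp$ and $\kappa_d\mathcal E\leq C\Delta(dp)^2$. Lemma~\ref{gauge}~ii) and~(\ref{varY}) then give
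$$
\E\Bigl|\sum_{i=1}^d(\psi(X_i)-\E\psi(X_i))\Bigr|\leq C\Delta^{1/2}dp .
$$
Split $\{1,\dots,n\}$ into blocks of length $d$ and a shorter remainder. By stationarity, the blocks contribute at most $C\Delta^{1/2}k$. By~(\ref{first}) and~(\ref{dp}), the remainder contributes at most $2ek^{7/8}\leq C\Delta k$.
\CQFD

\pf{Corollary~\ref{order}}
Take $\psi(x)=\min((x+\eta)_+,\eta)$ and $U(s)=ne^{-s}\Psi_n(s)/\eta$. By concavity, $Q(s)-\eta/h(s)\geq Q(s-\eta)$, whence
$$
\#\{i\leq n:H(X_i)>s\}\leq U(s)\leq\#\{i\leq n:H(X_i)>s-\eta\}.
$$
If $H(X_{n-k_n+1,n})<t_n-2\eta$, then $U(t_n-\eta)<k_n$, while $\E U(t_n-\eta)\geq k_ne^\eta$. If $H(X_{n-k_n+1,n})>t_n+2\eta$, then $U(t_n+2\eta)\geq k_n$, while $\E U(t_n+2\eta)\leq k_ne^{-\eta}$. For both values of $s$, Proposition~\ref{direct} and Theorem~\ref{main} give $\E|U(s)-\E U(s)|\leq Ck_n\eta^{-1}\Delta_n(t_n+2)^{1/2}$. Markov's inequality ends the proof.
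\CQFD

\pf{Theorem~\ref{expansion}}
Write $t=t_n$ and $\Delta=\Delta_n(t+2)$. For $|s-t|\leq2$ and $n$ large, let
$$
V(s)=\frac1{k_n}\sum_{i=1}^n\log\max(X_i/Q(s),1).
$$
This is a non-increasing function of $s$, with
$$
\E V(s)=e^t\int_s^\infty\frac{\theta+b(y)}ye^{-y}dy=\mu_0(t)(\theta+\bar b(t))+O(|s-t|/t).
$$
Let $v=Q(s)h(s)\sim t/\theta$. Applying Proposition~\ref{direct} and Theorem~\ref{main} to $\psi(x)=v\log(1+x_+/v)$ gives $\E|V(s)-\E V(s)|=O(\Delta^{1/2}/t)$.

Fix $M>0$ and let $\eta=M\Delta^{1/4}$. By Corollary~\ref{order}, with probability at least $1-C/M^2$,
$$
Q(t-2\eta)\leq X_{n-k_n+1,n}\leq Q(t+2\eta),\quad\mbox{and then}\quad V(t+2\eta)\leq T_n\hat\theta_n\leq V(t-2\eta).
$$
Since $T_nt\to1$, the expansion follows. Consistency follows from $\mu_0(t)\sim1/t$ and $b(t)\to0$. Finally,
$$
\frac{\hat x_{p_n}}{x_{p_n}}=\frac{X_{n-k_n+1,n}}{Q(t)}\;\tau_n^{\hat\theta_n-\theta}\;\frac{\ell(t)}{\ell(\tau_nt)},
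$$
and each factor tends to $1$ in probability when $\tau_n\geq1$ is bounded.
\CQFD

\pf{Corollary~\ref{berman}}
If $k_n\geq n^c$, then, for large $n$,
$$
\Delta_n''(t_n+2)\leq Ch^2(\log n)\bigl(W(n^{c/5})+n^{-c/8}\bigr).
$$
This tends to zero by~(\ref{B}), because $h$ is regularly varying. So Theorem~\ref{expansion} applies. With $k_n=\lceil n^c\rceil$, Corollary~\ref{order} gives $X_{n-k_n+1,n}/Q(\log n)\toP(1-c)^\theta$ for every $c\in(0,1)$. This bounds $X_{n,n}$ from below. The upper bound follows from $\PP(X_{n,n}>Q((1+c)\log n))\leq n^{-c}$.
\CQFD

\pf{Corollary~\ref{three}}
Since $h(t)=O(t)$, we have $\Delta_n(t_n+2)\leq C(\log n)^3(k_n^{-D/4}+k_n^{-1/8})$, which is $o(b^4(\log n))$ for large $s$. The function $b$ is continuous and ultimately non-zero, hence ultimately of constant sign. Potter's bounds (\cite{BGT}, Theorem~1.5.6) give $\bar b(t_n)\sim b(t_n)\sim b(\log n)$. By Lemma~3 of~\cite{GG}, when $\log k_n/\log n\to0$, the three values of $a_n$ satisfy $a_n^{(1)}=0$, $a_n^{(2)}\sim\log k_n/(2k_n)$ and $a_n^{(3)}\sim-1/t_n$. Part i) now follows from Theorem~\ref{expansion}.

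For ii), let $e_i=t_n(\hat\theta_n^{(i)}-\theta)$. Since $\hat\theta_n^{(3)}=(1+a_n^{(3)})\hat\theta_n^{(1)}$, we get $e_1-e_3\toP\theta$ and $e_1+e_3\toP\beta-\theta$. This determines the sign of $e_1^2-e_3^2$.
\CQFD

\pf{Proposition~\ref{sharp}}
Let $q=1/(1-\theta)>2$, $M=3(q-1)12^q$, and let $\varepsilon>0$ be small. For all $j\geq1$ such that $D_j=\varepsilon2^{qj}\geq1$, take independent sequences $Z^{(j)}$ from Lemma~\ref{slow}, with parameters $D_j$ and $L_j=\lceil\exp(M2^{qj})\rceil$. Let $\Lambda_j$ be their log-Laplace transforms, and put $\Lambda_\infty(\lambda)=\sum_j\Lambda_j(2^{-j}\lambda)$.

By~(\ref{borell}), $\Lambda_j''\leq C$ on a fixed neighborhood of $0$, while $\Lambda_j''\leq CD_j$ everywhere. Therefore
$$
\Lambda_\infty''(\lambda)\leq C_1+C\varepsilon\sum_{2^j\leq C|\lambda|}2^{(q-2)j}\leq C_1+C_2\varepsilon|\lambda|^{q-2},
$$
where $C_1,C_2$ do not depend on $\varepsilon$. Take $C_2\varepsilon\leq1$. Then
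$$
\Theta(\lambda)=|\lambda|^q+C_1\lambda^2-\Lambda_\infty(\lambda)
$$
is even and convex, with $\Theta'(\lambda)\asymp\lambda^{q-1}$ at $+\infty$. Let $\Theta^*$ be its Legendre transform. Let $(\xi_i)$ be independent variables, independent of the $Z^{(j)}$, with density proportional to $e^{-\Theta^*}$. The sequence
$$
X_i=\xi_i+\sum_j2^{-j}Z_i^{(j)}
$$
is stationary and satisfies \LC.

Let $\lambda$ be large. For $x\geq0$ we have $\lambda x-\Theta^*(x)\leq\Theta(\lambda+1)-x$. For $x\in[\Theta'(\lambda)-1,\Theta'(\lambda)]$ we have $\lambda x-\Theta^*(x)\geq\Theta(\lambda)-\lambda$. Hence $\log\E e^{\lambda\xi_0}=\Theta(\lambda)+O(\lambda^{q-1})$, and $\log\E e^{\lambda X_0}\sim\lambda^q$. By~(\ref{kasa}), \Au\ holds and $h(t)\asymp t^{1/q}$.

For $n\geq1$, $r_n=900\sum_j4^{-j}e^{-n/L_j}$ is decreasing. Splitting this sum according to whether $L_j\leq n^{1/2}$ gives $r_n=O((\log n)^{-2/q})$. Thus $W(n)h^2(\log n)=O(1)$.

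i) Define $\lambda$ by $(q-1)\lambda^q=\log n$, so that $Q(\log n)\sim q\lambda^{q-1}$. Choose $j$ with $6\leq2^{-j}\lambda<12$. Then $L_j\geq n^3$, so
$$
\E\sum_{i\leq n}(Z_i^{(j)}-Z_1^{(j)})^2\leq C/n\quad\mbox{and}\quad\max_{i\leq n}|Z^{(j)}_i|=O_P(1).
$$
On the other hand, $\Lambda_j(2^{-j}\lambda)\geq D_j\geq\varepsilon'\lambda^q$ with $\varepsilon'=\varepsilon12^{-q}$. So $X_i'=X_i-2^{-j}Z_i^{(j)}$ satisfies $\log\E e^{\lambda X_i'}\leq(1-\varepsilon'+o(1))\lambda^q$. By Chernoff's bound,
$$
\PP\Bigl(\max_{i\leq n}X_i'>(q-\varepsilon'/2)\lambda^{q-1}\Bigr)\leq\exp\bigl(-(\varepsilon'/2+o(1))\lambda^q\bigr)\to0 .
$$
This proves i) for all small $c$.

ii) Consistency does not depend on $T_n$. Let $M_k$ be the value of $T_n\hat\theta_n$ for $k_n=k$, and put $k'=\lceil n^c\rceil$ and $k''=\lfloor n^{1-c}\rfloor$. If ii) failed, then $\E(\theta-M_k\log(n/k))_+$ would tend to zero uniformly in $k'\leq k\leq k''$. Hence
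$$
\sum_{k'<k\leq k''}\frac{M_k}{k-1}\geq\theta\log\frac{1-c}c-o_P(1).
$$
Since $\Delta''_n(\log(n/k'')+2)\leq Cc^{2/q}+o(1)$, Corollary~\ref{order} shows that, for small $c$ and large $n$, the event $X_{n-k''+1,n}\geq Q(c\log n-2)$ has probability at least $1/2$. On this event, the averages $m_k=k^{-1}\sum_{i\leq k}\log X_{n-i+1,n}$ satisfy $m_{k-1}-m_k=M_k/(k-1)$. Consequently
$$
\log X_{n,n}\geq m_{k'}\geq\log X_{n-k''+1,n}+\sum_{k'<k\leq k''}\frac{M_k}{k-1}\geq\log\bigl((1-c)^\theta Q(\log n)\bigr)-o_P(1).
$$
As $(1-c)^\theta>1-c$, this contradicts i).
\CQFD

\pf{Theorem~\ref{minimax}}
Inverting {\bf (C.1)} gives, uniformly over the class,
\begin{equation}
\label{hall}
\log Q(t)=\theta\log(t/c)+O(t^\rho),\qquad t\to\infty .
\end{equation}
By concavity, $h(t)\leq t/(Q(2t)-Q(t))\leq Ct^{1-\theta_0}$ for large $t$. Write $y_n=\log(1/p_n)$.

i) Fix $\varepsilon\in(0,1/8)$. For $i=1,2$, let $U_i$ be the $\lfloor ne^{-i\varepsilon s_n}\rfloor$th largest observation. By {\bf (C.2)},
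$$
\Delta_n''(2\varepsilon s_n+3)\leq C(\varepsilon s_n)^{2-2\theta_0}(\log n)^{-\alpha}+o(1)\leq C\varepsilon^{2-2\theta_0}+o(1).
$$
For $\varepsilon$ small and $n$ large, Corollary~\ref{order} shows that $|H(U_i)-i\varepsilon s_n|\leq3$ for $i=1,2$, with probability at least $1-\eta$. On this event, (\ref{hall}) and $\rho>-1$ give $\log U_i=\theta\log(i\varepsilon s_n/c)+O(s_n^\rho)$. Hence
$$
\tilde\theta_n=\frac{\log(U_2/U_1)}{\log2}=\theta+O(s_n^\rho).
$$
By~(\ref{hall}) again, $\log U_1+\tilde\theta_n\log(y_n/(\varepsilon s_n))$ estimates $\log x_{p_n}$ with error $O(s_n^\rho\log(y_n/s_n))$.

ii) We build two elements of $\mathcal P_n$ from Lemma~\ref{twopoint}.

If $\alpha\geq2-2\theta_0$, take $S=2\log n/\theta_0$, and consider independent copies of $\xi$ and of $\xi'$. The laws of the two samples are at total variation distance at most $1/n$.

If $\alpha<2-2\theta_0$, take $S=s_n$. Consider the sequences $(\xi_l+Z_0)_l$ and $(\xi_l+Z_1)_l$, where the $\xi_l$ are independent copies of $\xi$. Both are stationary and satisfy \LC, and $W(m)=\Var Z_i\leq81(\log n)^{-\alpha}$. The laws of the two samples are at distance at most $1/10$.

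In both cases $S\asymp s_n$, and the tail-coefficients differ by $\theta_1-\theta_0\asymp s_n^\rho$. By~(\ref{hall}) and the values of $c_0,c_1$, the two values of $\log x_{p_n}$ differ by
$$
(\theta_1-\theta_0)\log(y_n/S)+O(s_n^\rho).
$$
Under at least one of the two laws, any estimator misses its target by at least half the corresponding difference with probability at least $(1-1/10)/2>2/5$.
\CQFD

\section*{Appendix: proof of lemmas}

\pf{Lemma~\ref{gauge}}
By~(\ref{borell}), for $\sigma_0$ small enough,
\begin{equation}
\label{momY}
\E e^{10|Y|}\leq2,\qquad\|Ye^{3|Y|}\|_2\leq C\sigma .
\end{equation}
For $y\in\R$, let $w_y=e^{-5|Y-y|}$, and let $\PP_y$ have density $w_y/\E w_y$ with respect to $\PP$. The vector $X=(X_1,\dots,X_d)$ is still log-concave under $\PP_y$. By Jensen's inequality, $\E w_y\geq e^{-5|y|-5\sigma}$, so this density is at most $Ce^{5|Y|}$. For any affine function $V$ of $X$ with $\E V=0$, (\ref{borell}) and~(\ref{momY}) give
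$$
\Var_yV\leq C\,\E[V^2e^{5|Y|}]\leq C\|V\|_4^2\leq C\Var V .
$$
Thus the covariance matrix of $X$ under $\PP_y$ is at most $C$ times the original one, uniformly in $y$.

Let $\chi$ be $\phi$ or $\psi$, and put $g_y=\sum_i\chi(X_i-Y+y)$. By~(\ref{phi}), $|\chi'(X_i-Y+y)|\leq9e^{2|Y-y|}\phi(X_i)$. Apply~(\ref{poinc}) to $g_y$ under $\PP_y$, and multiply by $\E w_y$:
\begin{equation}
\label{local}
\E[w_y(g_y-\E_yg_y)^2]\leq C\kappa_d\,\E[e^{-|Y-y|}\Gamma],
\end{equation}
where $\Gamma=\sum_{i,l}|\Cov(X_i-Y,X_l-Y)|\phi(X_i)\phi(X_l)$ has expectation $\mathcal E$.

i) Take $\chi=\phi$, so that $e^{-2|Y-y|}G\leq g_y\leq e^{2|Y-y|}G$. Then
$$
\E[w_yg_y^2]\geq\E[e^{-9|Y-y|}G^2],\qquad
\E[w_yg_y]\leq e^{-3|y|}\E[e^{3|Y|}G].
$$
The left side of~(\ref{local}) equals $\E[w_yg_y^2]-(\E[w_yg_y])^2/\E w_y$. Therefore
$$
\E[e^{-9|Y-y|}G^2]\leq C\kappa_d\,\E[e^{-|Y-y|}\Gamma]+Ce^{-|y|}\bigl(\E[e^{3|Y|}G]\bigr)^2 .
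$$
Integration over $y$ gives $\E G^2\leq C\kappa_d\mathcal E+C(\E[e^{3|Y|}G])^2$. By~(\ref{momY}) and the Cauchy--Schwarz inequality, $\E[e^{3|Y|}G]\leq\E G+C\sigma\|G\|_2$. For small $\sigma_0$, the resulting term $C\sigma^2\E G^2$ is absorbed by the left side.

ii) Take $\chi=\psi$ and $y=0$. By the Cauchy--Schwarz inequality, (\ref{momY}) and~(\ref{local}),
$$
\E|g_0-\E_0g_0|\leq\bigl(\E w_0^{-1}\bigr)^{1/2}\bigl(\E[w_0(g_0-\E_0g_0)^2]\bigr)^{1/2}\leq C(\kappa_d\mathcal E)^{1/2}.
$$
Moreover $|\Psi-g_0|\leq9|Y|e^{2|Y|}G$, so $\E|\Psi-g_0|\leq C\sigma\|G\|_2$. It remains to note that $\E|\Psi-\E\Psi|\leq2\,\E|\Psi-\E_0g_0|$.
\CQFD

\pf{Lemma~\ref{dyadic}}
i) For every $m$, $\E G_m^2=\sum_{|l|<m}(m-|l|)\E[\phi(X_0)\phi(X_l)]$, a sum of positive terms. Hence $\E G_d^2\leq dpA_j\leq\E G_{2d}^2$. Minkowski's inequality and stationarity give $\E G_{2d}^2\leq4\E G_d^2$, and the first two claims follow. The third comes from $A_i\leq2^{i+2}$ and $\omega_i\leq2r_0$.

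ii) For $0\leq l<d$, telescoping gives
$$
|r_l-r_d|\leq\sum_{i=0}^j\omega_i{\bf 1}_{\{l<2^i\}}.
$$
The covariance matrix of $(X_l-Y)_{l\leq d}$ is obtained from $(r_{|l-l'|}-r_d)_{l,l'\leq d}$ by subtracting the row and column means and adding the overall mean. Each of these means is at most $\sum_i\omega_i2^{i+1-j}$ in absolute value. Thus
$$
|\Cov(X_l-Y,X_{l'}-Y)|\leq\sum_{i=0}^j\omega_i\bigl({\bf 1}_{\{|l-l'|<2^i\}}+6\cdot2^{i-j}\bigr),
$$
and $\mathcal E\leq\sum_i\omega_i(dpA_i+6\cdot2^{i-j}\E G_d^2)$. Finally, $\E G_d^2\leq4^{j-i}\E G_{2^i}^2\leq2^{j-i}dpA_i$.
\CQFD

\pf{Lemma~\ref{slow}}
We first work on the cycle of length $N=mL$, where $m$ is a large integer. Let $\mathcal V$ be the space of real sequences
$$
z_l=\sum_{|j|<m}\hat z_je^{2\pi{\rm i}jl/N},
$$
of dimension $2m-1$. Let $\zeta$ have density proportional to $e^{-U}$ on $\mathcal V$, where
$$
U(z)=\frac1L\sum_{l=1}^N\Bigl(|z_l|+\frac{z_l^2}D\Bigr).
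$$
This law is symmetric, log-concave and shift invariant. The integral $\int e^{-U(sz)}dz$ is proportional to $s^{1-2m}$. Differentiating at $s=1$ gives $m\,\E(|\zeta_0|+2\zeta_0^2/D)=2m-1$, so $\E|\zeta_0|\leq2$. Since $|\zeta_0|$ has an increasing failure rate, $\E\zeta_0^2\leq2(\E|\zeta_0|)^2\leq8$.

The numbers $v_j=\E|\hat\zeta_j|^2$ sum to $\E\zeta_0^2$, so fewer than $m/2$ of them exceed $16/m$. Let $\Pi$ be the projection which deletes these frequencies. The covariance of $\Pi\zeta$ has Fourier coefficients at most $16/m$ for $|j|<m$, and zero elsewhere. With $\varrho=e^{-1/L}$, the periodic function $l\mapsto900\sum_{i\in\mathbb Z}\varrho^{|l+iN|}$ has positive Fourier coefficients, which satisfy, for $|j|<m$,
$$
\frac{900}N\,\frac{1-\varrho^2}{|1-\varrho e^{2\pi{\rm i}j/N}|^2}\geq\frac{900\,L}{N(1+2\pi)^2}\geq\frac{16}m .
$$
We can therefore add to $\Pi\zeta$ an independent centered stationary Gaussian sequence, so that the sum $Z$ has exactly this periodic covariance.

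The function $U(z)-|z|^2/(LD)$ is convex, and the linear form $z\mapsto(\Pi z)_0$ has squared Euclidean norm at most $2/L$. By the Brascamp--Lieb inequality~\cite{BL}, a density $e^{-U}$ with $U-a|z|^2/2$ convex has covariance at most $I/a$. So $(\Pi\zeta)_0$ has variance at most $D$ under every exponential tilt, and $\Lambda''\leq D+900$.

Let $f\in\mathcal V$ be the Fej\'er kernel with coefficients $\hat f_j=(1-|j|/m)/m$. Then $0\leq f_l\leq f_0=1$, $\sum_lf_l=L$ and $(\Pi f)_0\geq1/2$. It follows that
$$
U(z+Df)\leq U(z)+2D+2\langle z,f\rangle/L .
$$
Translating the integration variable by $Df$, and then using Jensen's inequality and symmetry,
$$
\E e^{6(\Pi\zeta)_0}\geq e^{3D-2D}\,\E e^{6(\Pi\zeta)_0-2\langle\zeta,f\rangle/L}\geq e^D .
$$
Hence $\Lambda(6)\geq D$.

Finally, let $m\to\infty$. The variables $Z_l$ are uniformly sub-Gaussian. Along a subsequence, the finite-dimensional laws converge, together with the covariances, $\Lambda$ and $\Lambda''$. The limit has the required properties.
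\CQFD

\pf{Lemma~\ref{twopoint}}
Constants depend on $\theta_0$ and $\rho$ only. Put $\gamma=\theta_0/(1-\theta_0)$, $\delta=S^\rho$, $\lambda_0=S^{1-\theta_0}$ and $x_0=S^{\theta_0}=\lambda_0^\gamma$. Define $\theta_1$ by $\theta_1/(1-\theta_1)=\gamma+\delta$. Note that $S^\delta\to1$, so $c_1\to\theta_0$.

The derivative of $H_0(x)=\theta_0x^{1/\theta_0}$ has inverse $\lambda\mapsto\lambda^\gamma$. Let $V$ be the convex function on $[0,\infty)$, with $V(0)=0$, whose derivative is the inverse of
$$
z(\lambda)=\lambda^\gamma\bigl((\lambda/\lambda_0)^\delta-1\bigr),\qquad\lambda\geq\lambda_0 .
$$
Let $H_1(x)=\min_{0\leq y\leq x}\{H_0(x-y)+V(y)\}$. Inverses of derivatives add under infimal convolution, so $H_1'$ has inverse $\lambda^\gamma\max(1,(\lambda/\lambda_0)^\delta)$. Thus $H_1=H_0$ on $[0,x_0]$, and
$$
H_1(x)=c_1x^{1/\theta_1}-(\theta_1-\theta_0)S,\qquad x\geq x_0 .
$$
For $1\leq x\leq x_0$ and $s=x^{1/\theta_0}$, we have $x^{1/\theta_1}\asymp s$ and
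$$
\Bigl|\log\frac{c_1x^{1/\theta_1}}{H_1(x)}\Bigr|\leq CS^\rho\bigl(1+\log(S/s)\bigr)\leq Cs^\rho .
$$
The last two displays show that
\begin{equation}
\label{H1}
|H_1(x)-c_1x^{1/\theta_1}|\leq Cx^{(1+\rho)/\theta_1},\qquad x\geq1 .
\end{equation}
Let $\xi'$ have survival function $e^{-H_1}$. It is log-concave, since $\log H_1'$ is the minimum of two concave functions. Clearly $d_{TV}(\xi,\xi')\leq e^{-H_0(x_0)}=e^{-\theta_0S}$.

Let $Z$ have survival function $e^{-V}$. Since $z$ is a convex increasing function of $\log\lambda$, $\log V'$ is concave, and the density $V'e^{-V}$ is log-concave. At $0$, this density equals $\lambda_0$, and its logarithmic derivative is $1/(\delta x_0)-\lambda_0$, which is non-positive because $\delta S\geq1$.

Let $Z_0$ be uniform on $[-9/\lambda_0,0]$. Let the law of $Z_1$ be the mixture of those of $Z_0$ and $Z$, with weights $9/10$ and $1/10$. Its density is constant on $[-9/\lambda_0,0]$, continuous at $0$, and non-increasing and log-concave afterwards. So $Z_1$ is log-concave. Moreover $d_{TV}(Z_0,Z_1)=1/10$, and $V'\geq\lambda_0$ gives $\E Z_i^2\leq81/\lambda_0^2$.

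It remains to check {\bf (C.1)} for the two sums. Let $x\geq1$. Restricting to the event $Z_0>-x^{-1/\theta_0}$ gives the lower bound in
$$
cx^{-1/\theta_0}e^{-H_0(x)}\leq\PP(\xi+Z_0>x)\leq e^{-H_0(x)} .
$$
Next, $H_0(\xi)$ and $V(Z)$ are independent standard exponential variables, and $\xi+Z>x$ forces their sum to exceed $H_1(x)$. Conversely, $\PP(\xi+Z>x)\geq e^{-H_0(x-y)-V(y)}$ for every $y\in[0,x]$. Since $H_1\leq H_0$,
$$
\frac1{10}e^{-H_1(x)}\leq\PP(\xi+Z_1>x)\leq(1+H_1(x))e^{-H_1(x)} .
$$
The cumulative hazard function of $\xi+Z_i$ is therefore $H_i(x)+O(\log(1+x))$, uniformly in $S$. As $\rho>-1$, this and~(\ref{H1}) prove i). All four variables are at least $-9$ and have uniformly exponentially bounded tails, so their variances are bounded.
\CQFD

\end{document}
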